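# Limits of proper product priors in Bayesian sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low rank, predictor sparsity and response sparsity can be imposed together in multivariate regression by factorizing the coefficient matrix and multiplying three shrinkage terms, as proposed by Goh, Dey and Chen. We determine how well such a prior can concentrate when it is proper and each term is an arbitrary Gaussian scale mixture. Consider $p\times q$ matrices of rank at most $r$ with at most $s$ nonzero rows and $t$ nonzero columns, and a working rank $K$ with $r\le K\le\min(p,q)$. The best worst-case prior mass of a ball of small fixed relative radius has exponent of order $\psi_0+\min(st,\,rp,\,rq,\sqrt{rKst})$, where $\psi_0$ is the minimax complexity. At the default $K=\min(p,q)$, these priors can therefore exploit any two of the structures, but not all three. For Gaussian errors and any column-normalized design, this gives a lower bound on posterior contraction, provided the prior mass near zero is not exponentially small. For well-conditioned designs and bounded coefficients, priors tuned to $(r,s,t)$ attain the bound up to a logarithmic factor. Restoring a Gaussian normalizing constant in the hierarchy removes the extra term.

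**Keywords**

Bayesian; Low rank; Lower bound; Posterior contraction; Sparsity; Total positivity

## 1. Introduction

In genomics and imaging, a large set of responses often depends on a large set of predictors through a few latent factors, each involving few variables. To formulate, consider the model
$$
\mathbf Y=\mathbf X\mathbf C+\mathbf E, \tag{1}
$$
where $\mathbf X\in\mathbb R^{n\times p}$ is fixed, $\mathbf C\in\mathbb R^{p\times q}$ with $p,q\ge2$, and the entries of $\mathbf E$ are independent $\mathcal N(0,1)$. We write $\mathbf a_j^\top$ for the $j$th row and $\tilde{\mathbf a}_k$ for the $k$th column of a matrix $\mathbf A$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

The gain from combining structures is well understood. Bunea et al. [3] and She [17] treated joint rank and predictor selection. Yang et al. [18] and Ma et al. [14] added response selection and obtained minimax lower bounds with nearly matching estimators. It is also known that the obvious way of combining structures can forfeit the gain. Oymak et al. [16] showed that combinations of norms do no better, in order, than the best single norm; see also Kliesch et al. [13]. Those results concern convex recovery and do not apply to priors, which may have spikes and heavy tails.

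Bayesian methods usually start, as in Geweke [9], from $\mathbf C=\mathbf A\mathbf B^\top$. Goh et al. [11] multiplied three shrinkage terms, acting on the columns of $(\mathbf A,\mathbf B)$, the rows of $\mathbf A$ and the rows of $\mathbf B$. They studied posterior consistency for fixed $q$ through a prior mass condition, without a rate. Chakraborty et al. [7] obtained rates for a fractional posterior under a different prior aimed at rank and row sparsity. In the negative direction, Bhattacharya et al. [2] proved that certain shrinkage priors concentrate poorly around sparse vectors. We know of no lower bound for priors that combine several structures.

We determine in this article how far the construction of [11] can be improved by changing its mixing distributions, among proper priors. First, we find the exact order of the best prior concentration exponent. It can exceed the minimax complexity by a power of the dimension, and hyperpriors on the mixing distributions do not help. Second, we convert this into a lower bound on posterior contraction for priors that retain some mass near zero. We match it up to a logarithm for well-conditioned designs and bounded coefficients. The main idea is that the latent precisions are totally positive, with a quantitative margin. This makes it exponentially unlikely that only a few factors and only a few rows are active at the same time.

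For integers $1\le r\le\min(s,t)$, $s\le p$ and $t\le q$, let $\Theta=\Theta(r,s,t)$ be the set of matrices satisfying the following conditions.

A1. (Reduced rank) The rank is at most $r$.

A2. (Row-wise sparsity) At most $s$ rows are nonzero.

A3. (Column-wise sparsity) At most $t$ columns are nonzero.

Section 2 defines the priors and states the key lemma. Section 3 treats prior concentration and Section 4 posterior contraction. Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2. Product priors

Fix a working rank $K$ with $r\le K\le\min(p,q)$, and let $\mathbf A\in\mathbb R^{p\times K}$ and $\mathbf B\in\mathbb R^{q\times K}$. A *product prior* has density
$$
\pi(\mathbf A,\mathbf B)\propto\prod_{k=1}^K g_1(\|\tilde{\mathbf a}_k\|^2+\|\tilde{\mathbf b}_k\|^2)\prod_{j=1}^p g_2(\|\mathbf a_j\|^2)\prod_{\ell=1}^q g_3(\|\mathbf b_\ell\|^2), \tag{2}
$$
where $g_i(z)=\int e^{-uz/2}\nu_i(du)$ for a $\sigma$-finite measure $\nu_i$ on $[0,\infty)$. This allows Gaussian, Laplace, Student, horseshoe and Gaussian spike-and-slab terms. Taking $\nu_i=\delta_0$ omits a term.

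Let $\mathcal P$ be the class of laws of $\mathbf C=\mathbf A\mathbf B^\top$ under proper product priors and arbitrary mixtures of them, with $K$ fixed. The measures $\nu_i$ may depend on all dimensions, including $r,s,t$.

The hierarchical prior in [11, Eq. (14)] is the case
$$
g_i(z)=(\omega_0+z)^{-\lambda_i/2-1}. \tag{3}
$$
The non-hierarchical density in [11, Eq. (12)] is bounded below and does not yield a proper posterior. Indeed, substituting $(2\mathbf A,\mathbf B/2)$ shows that the integrals of the likelihood over $\{2^i\le\|\mathbf A\|_F<2^{i+1}\}$ are proportional to $2^{iK(p-q)}$, and their sum over $i\in\mathbb Z$ diverges. We therefore take (3) as the motivating example.

A proper product prior has latent precisions $u_k$, $v_j$, $w_\ell$. Given these, all entries of $\mathbf A$ and $\mathbf B$ are independent, with
$$
a_{jk}\sim\mathcal N\{0,(u_k+v_j)^{-1}\},\qquad b_{\ell k}\sim\mathcal N\{0,(u_k+w_\ell)^{-1}\}. \tag{4}
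$$
With respect to $\nu_1^{\otimes K}\otimes\nu_2^{\otimes p}\otimes\nu_3^{\otimes q}$, the precisions have density proportional to
$$
\prod_{j,k}(u_k+v_j)^{-1/2}\prod_{\ell,k}(u_k+w_\ell)^{-1/2}. \tag{5}
$$
The dependence in (5) arises because (2) leaves out the normalizing constant of (4). The same omission gives the gamma full conditionals in [11]. By a *normalized prior* we mean (4) with independent precisions, identically distributed within each of the three groups.

The following lemma measures the cost of the dependence.

**Lemma 1.** *Let $(u_1,\dots,u_K,w_1,\dots,w_m)$ have probability density proportional to $\prod_{k,\ell}(u_k+w_\ell)^{-1/2}$ with respect to $\mu^{\otimes K}\otimes\nu^{\otimes m}$, where $\mu,\nu$ are $\sigma$-finite on $[0,\infty)$. Let $L>4$, and let $a,b\ge1$ and $N\ge2$ be integers with $Na\le K/4$ and $Nb\le m/4$. Consider the event that, for some $h>0$,*

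1. *at least $a$ of the $u_k$ and $b$ of the $w_\ell$ are at most $h/L$, and*
2. *at least $K/4$ of the $u_k$ and $m/4$ of the $w_\ell$ are at least $h$.*

*Its probability is at most $(K+m)\,3^{K+m}(L/4)^{-ab(N-1)/2}$.*

The bound is free of $\mu$ and $\nu$, so no choice of mixing distributions can evade it.

## 3. Prior concentration

Define
$$
\psi_0=r(s+t)+s\ln\frac{ep}{s}+t\ln\frac{eq}{t},\qquad
\psi_1=\min\big(st,\ rp,\ rq,\ \sqrt{rKst}\big),\qquad \psi=\psi_0+\psi_1 .
$$
For well-conditioned designs and $s,t\ge2r$, $\psi_0/n$ is the minimax benchmark for squared Frobenius error [14, 18].

Call $\mathbf C^*$ *flat* if it has $r$ equal nonzero singular values, $s$ nonzero rows of equal norm and $t$ nonzero columns of equal norm. Write
$$
\mathcal B(\mathbf C^*)=\{\mathbf C:\|\mathbf C-\mathbf C^*\|_F\le\varepsilon\|\mathbf C^*\|_F\}.
$$

**Theorem 2.** *There are absolute constants $\varepsilon\in(0,1/4]$ and $c_1>0$ with the following property. If $\psi_1\ge32r(s+t)$, then for every $\Pi\in\mathcal P$ and every flat $\mathbf C^*$,*
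$$
\Pi\{\mathcal B(\mathbf C^*)\}\le3e^{-c_1\psi_1}.
$$

We keep this $\varepsilon$ from now on. The next theorem holds without the restriction on $\psi_1$.

**Theorem 3.** *There are absolute constants $c_2,c_3>0$ such that, for every $\theta>0$,*
$$
e^{-c_3\psi}\ \le\ \sup_{\Pi\in\mathcal P}\ \inf_{\mathbf C^*\in\Theta,\ \|\mathbf C^*\|_F=\theta}\Pi\{\mathcal B(\mathbf C^*)\}\ \le\ c_3e^{-c_2\psi}.
$$
*If the supremum is instead over normalized priors, the same bounds hold with $\psi_0$ in place of $\psi$.*

When $K=\min(p,q)$, the term $\sqrt{rKst}$ is the geometric mean of $st$ and $rK$, so it can be dropped. Then
$$
r(s+t)+\psi_1\asymp\min\{st,\ r(s+q),\ r(p+t)\}.
$$
The three entries are the orders of the parameter counts under A2 and A3, under A1 and A2, and under A1 and A3. Apart from the logarithmic selection terms, the best product prior thus pays for the cheapest pair of structures and gains nothing from the third.

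A smaller working rank helps, but only gradually. If $s=t$ and $\sqrt{rKst}$ is the smallest term, overstating the rank by a factor $K/r$ multiplies $r(s+t)$ by a factor of order $\sqrt{K/r}$.

## 4. Posterior contraction

Suppose $\mathbf Y$ follows (1) with $\mathbf C=\mathbf C^*$. We use two assumptions on the design.

- **I.** $\|\tilde{\mathbf x}_j\|^2\le n$ for all $j$.
- **II.** $p\le n$, and the singular values of $\mathbf X/\sqrt n$ lie in $[1/\kappa,1]$.

Assumption I permits $p\gg n$. We measure the prior mass near zero by
$$
m_0(\Pi)=\int e^{-\|\mathbf X\mathbf C\|_F^2/2}\,\Pi(d\mathbf C).
$$

### 4.1. Lower and upper bounds

**Theorem 4.** *Under assumption I, for every $\Pi\in\mathcal P$ there is $\mathbf C^*\in\Theta$ with $n\|\mathbf C^*\|_F^2=c_2\psi/2$ such that*
$$
E_{\mathbf C^*}\,\Pi\Big\{\|\mathbf C-\mathbf C^*\|_F^2\le\frac{\varepsilon^2c_2\psi}{2n}\ \Big|\ \mathbf Y\Big\}\le\Big\{\frac{c_3}{m_0(\Pi)}\Big\}^{1/2}e^{-c_2\psi/4}.
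$$
*In particular, if $m_0(\Pi)\ge e^{-c_2\psi/4}$, the left side tends to zero as $\psi\to\infty$.*

**Theorem 5.** *Under assumption II, for every $M\ge1$ there is a proper product prior $\Pi$, depending on $\mathbf X$, $M$ and $(p,q,K,r,s,t)$, such that $m_0(\Pi)\ge1/2$ and*
$$
\sup_{\mathbf C^*\in\Theta,\ \|\mathbf C^*\|_F\le M}E_{\mathbf C^*}\,\Pi\Big\{\|\mathbf C-\mathbf C^*\|_F^2>\frac{c_\kappa\psi\ln(npqM)}{n}\ \Big|\ \mathbf Y\Big\}\le\frac1n .
$$
*Here $c_\kappa$ depends only on $\kappa$. A normalized prior achieves the same with $\psi_0$ in place of $\psi$.*

The difference can decide consistency. Take $p=q=K\asymp n^{0.9}$, $s=t\asymp n^{0.6}$, $r\asymp n^{0.2}$ and $M=n$, under assumption II. Then $\psi_0\asymp n^{0.8}$ and $\psi_1\asymp n^{1.1}$. A normalized prior is uniformly consistent, whereas no sequence in $\mathcal P$ satisfying the condition on $m_0$ is. By Theorem 2, the prior mass condition of [11, Theorem 3] also fails here at flat matrices of unit norm, for every member of $\mathcal P$ and with no condition on $m_0$.

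The condition on $m_0$ is mild for shrinkage priors. Consider (3) with $\lambda_1\ge0$ and $\lambda_2,\lambda_3\ge K+1$, which is proper. Given the other rows and its own direction, the length of a row of $\mathbf A$ or $\mathbf B$ has a radial Student density multiplied by a decreasing function. Its conditional second moment is therefore at most $K\omega_0$. Under assumption I, sign symmetry and Jensen's inequality give
$$
m_0\ge\exp(-npqK^2\omega_0^2/2).
$$
The value used in [11] is $\omega_0=10^{-10}$.

### 4.2. Tuning parameter selection

Hyperpriors are already included in $\mathcal P$. Suppose instead that one of $\Pi_1,\dots,\Pi_J\in\mathcal P$ is selected by maximizing the exact marginal likelihood, and let $\bar\Pi$ be their average. The selected posterior is at most $J$ times the posterior under $\bar\Pi$, and $m_0(\bar\Pi)\ge\max_i m_0(\Pi_i)/J$. The lower bound therefore persists if $\ln J=o(\psi)$ and at least one candidate satisfies the condition on $m_0$.

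## 5. Discussion

We have found the best prior concentration available to proper product priors, and traced its suboptimality to a missing normalizing constant. Several questions remain. Theorem 4 does not cover improper priors, and it is uninformative when $m_0$ is exponentially small at a faster rate. We do not know whether such priors can do better. The theorem concerns posterior mass, not the risk of a summary such as the posterior mean. The priors in Theorem 5 know $(r,s,t)$ and are meant to show sharpness, with no claim about adaptation or computation. Finally, the constants are far from optimized, so the results describe orders of magnitude only.

## Supplementary Material

Below, $c$ and $\bar c$ denote small and large positive constants that may change from line to line. They are absolute, except in S6, where they may depend on $\kappa$. We use the following standard Gaussian facts.

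- **(G1)** If $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular and $\mathcal K=-\mathcal K$, then $P(Z\in z+\mathcal K)\ge e^{-z^\top\Sigma^{-1}z/2}P(Z\in\mathcal K)$. Contracting a set by $\eta\le1$ in $N$ coordinates multiplies its standard Gaussian measure by at least $\eta^N$.
- **(G2)** If $Z\sim\mathcal N(0,\Sigma)$, then $Ee^{-\lambda\|Z-z\|^2}\le\det(\mathbf I+2\lambda\Sigma)^{-1/2}$ for all $z$ and $\lambda>0$.
- **(G3)** For independent standard Gaussian vectors and $\|\mathbf W\|_{\rm op}<1$, $Ee^{Z^\top\mathbf WZ'}=\prod_i\{1-\sigma_i^2(\mathbf W)\}^{-1/2}$, where the $\sigma_i$ are singular values.
- **(G4)** The $\sqrt{2z}$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-z}$. For $s\le k$, the singular values of an $s\times k$ standard Gaussian matrix are within $\sqrt s+z$ of $\sqrt k$ with probability at least $1-2e^{-z^2/2}$.

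### S1. Proof of Lemma 1

We use the four functions theorem of Ahlswede and Daykin [1], in the form given by Karlin and Rinott [12, Theorem 2.1]. On a finite product of subsets of $\mathbb R$ with a $\sigma$-finite product measure, if nonnegative functions satisfy $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

By integrability, $\mu$ and $\nu$ cannot both have an atom at zero. We may thus assume that $u_k+w_\ell>0$ everywhere.

On the event of the lemma, increase $h$ until it equals one of the coordinates, which we call the anchor. Call a coordinate *low* if it is at most $h/L$ and *high* if it is at least $h$. Without using the anchor, we can form $N$ disjoint blocks, each containing $a$ of the $u_k$ and $b$ of the $w_\ell$, such that the first block is low and the others are high. Splitting the high indices into blocks by a fixed rule, there are at most $(K+m)3^{K+m}$ choices of anchor and blocks.

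Fix one choice and condition on all coordinates outside the blocks. This fixes $h$. The conditional density $f$ has the same form as before, with new measures $\mu,\nu$. For $G\subset\{1,\dots,N\}$, let $F_G$ be the event that the blocks in $G$ are low and the others high. By exchangeability, its conditional probability $P_{|G|}$ depends only on $|G|$.

For two pairs $(u,w)$ and $(u',w')$, consider
$$
\frac{(u+w)(u'+w')}{(u\vee u'+w\vee w')(u\wedge u'+w\wedge w')}.
$$
This equals 1 if the pairs are ordered coordinatewise. If $u\le u'$ and $w\ge w'$, the numerator exceeds the denominator by $(u'-u)(w-w')\ge0$. So the ratio is always at least 1. If moreover $u,w'$ are low and $u',w$ are high, it is at least
$$
\frac{u'w}{(u'+w)\,2h/L}\ge\frac L4 .
$$

For $1\le i<N$, take $G=\{1,\dots,i\}$ and $G'=\{1,\dots,i-1,i+1\}$. If $z\in F_G$ and $z'\in F_{G'}$, then $z\wedge z'\in F_{G\cup G'}$ and $z\vee z'\in F_{G\cap G'}$. The stronger bound applies to the $2ab$ index pairs $(k,\ell)$ with one index in block $i$ and the other in block $i+1$. Hence
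$$
(L/4)^{ab}f(z)f(z')\le f(z\vee z')f(z\wedge z'),
$$
and the four functions theorem gives $(L/4)^{ab}P_i^2\le P_{i-1}P_{i+1}$.

If $P_1>0$, then all $P_i$ are positive. With $\gamma=ab\ln(L/4)$, the sequence $\ln P_i+\gamma i(N-i)/2$ is convex. It is nonpositive at $i=0$ and $i=N$, and hence at $i=1$. Thus $P_1\le e^{-\gamma(N-1)/2}$, and the union bound finishes the proof. ∎

### S2. Proof of Theorem 2

It suffices to treat one proper product prior. Put $\theta=\|\mathbf C^*\|_F$, and let $S$ and $T$ index the nonzero rows and columns of $\mathbf C^*$. The hypothesis, together with $rKst\ge\psi_1^2$, gives
$$
\min(p,q)\ge32\max(s,t),\qquad K\min(s,t)\ge32\psi_1,\qquad K\ge1024r. \tag{6}
$$

Let $r'=\lceil r/64\rceil$, $s'=\lceil s/64\rceil$ and $t'=\lceil t/64\rceil$. Let $u_*$ be the $r'$th smallest $u_k$, let $v_*$ be the $s'$th smallest $v_j$ with $j\in S$, and let $w_*$ be the $t'$th smallest $w_\ell$ with $\ell\in T$. Define $x=u_*+v_*$, $y=u_*+w_*$ and
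$$
J_0=\{k:u_k<u_*\},\qquad S_-=\{j\in S:v_j\ge v_*\},\qquad T_-=\{\ell\in T:w_\ell\ge w_*\}.
$$
Then $|J_0|<r/64$, $|S\setminus S_-|<s/64$ and $|T\setminus T_-|<t/64$.

We use the following observation twice. If $\mathbf W$ is the orthogonal projection of $\mathbf C^*$ onto a subspace of matrices and $\|\mathbf W\|_F^2\ge\frac{61}{64}\theta^2$, then
$$
\langle\mathbf W,\mathbf C\rangle\ge\|\mathbf W\|_F^2-\varepsilon\theta^2\ge\theta^2/2\qquad\text{for all }\mathbf C\in\mathcal B(\mathbf C^*). \tag{7}
$$

*Reduction to three cases.* Let $m=\min(q,\lfloor tK/r\rfloor)$. Then $m\ge K$, and by (6) also $m\ge32t$ and $rm\ge\psi_1$. Fix a set $\bar T\supset T$ of size $m$. Condition on all $v_j$ and on the $w_\ell$ with $\ell\notin\bar T$. By (5), Lemma 1 applies with
$$
a=r',\qquad b=t',\qquad N=\lfloor m/(4t)\rfloor,\qquad \ln(L/4)=2^{18}.
$$
Since $N-1\ge m/(8t)$, its bound is at most $e^{3m-4rm}\le e^{-\psi_1}$.

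Take $h=Ly$. Outside an event of probability $e^{-\psi_1}$, either more than $3K/4$ of the $u_k$, or more than $3m/4$ of the $w_\ell$ with $\ell\in\bar T$, are below $Ly$. The same argument applies to $(u,v)$, with $(p,s,S,x)$ in place of $(q,t,T,y)$.

Except with probability $2e^{-\psi_1}$, one of the three cases below therefore holds. In each we condition on the precisions and show that $\mathcal B(\mathbf C^*)$ has probability at most $e^{-c\psi_1}$.

*Case 1: more than $3m/4$ of the $w_\ell$, $\ell\in\bar T$, are below $Ly$.*

At least $m/2$ of these indices lie outside $T$; call this set $T_1$. Condition also on $\mathbf A$, and let $\mathbf Q$ project onto the orthogonal complement of $\{\tilde{\mathbf a}_k:k\in J_0\}$. The vectors $\mathbf Q\tilde{\mathbf c}_\ell$ are independent centered Gaussians with covariances $\Sigma(w_\ell)$, where
$$
\Sigma(w)=\sum_{k\notin J_0}\frac{\mathbf Q\tilde{\mathbf a}_k\tilde{\mathbf a}_k^\top\mathbf Q}{u_k+w}.
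$$
For $\ell\in T_-$ we have $\Sigma(w_\ell)\preceq\Sigma(w_*)$. For $\ell\in T_1$ we have $\Sigma(w_\ell)\succeq\Sigma(w_*)/(L+1)$, because $y\le u_k+w_*$ when $k\notin J_0$. Let $\sigma^2$ be the $r'$th largest eigenvalue of $\Sigma(w_*)$.

Suppose $\sigma^2\ge\theta^2/(rm)$. We have $\|\mathbf C-\mathbf C^*\|_F^2\ge\sum_{\ell\in T_1}\|\mathbf Q\tilde{\mathbf c}_\ell\|^2$. This sum stochastically dominates $\sigma^2\chi^2_d/(L+1)$, where $d=r'|T_1|\ge rm/128$. The probability of the ball is thus at most
$$
P\{\chi_d^2\le128(L+1)\varepsilon^2d\}\le e^{-d},
$$
by (G2), if $\varepsilon$ is a small enough absolute constant.

Suppose instead that $\sigma^2<\theta^2/(rm)$. Let $\mathbf Q'$ project onto the orthogonal complement of the $\tilde{\mathbf a}_k$, $k\in J_0$, together with the top $r'-1$ eigenvectors of $\Sigma(w_*)$. Its corank is below $r/32$. Let $\mathbf W$ be $\mathbf Q'\mathbf C^*$ with the columns outside $T_-$ set to zero. Flatness gives $\|\mathbf W\|_F^2\ge(1-\frac1{32}-\frac1{64})\theta^2$. The variable $\langle\mathbf W,\mathbf C\rangle$ is centered Gaussian with variance at most $\sigma^2\theta^2$. By (7), the probability of the ball is at most $e^{-rm/8}$.

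*Case 2: the analogous statement holds for the $v_j$.* Transpose Case 1.

*Case 3: the set $J_1=\{k:u_k<L\min(x,y)\}$ has more than $3K/4$ elements.*

Suppose first that $\theta^2xy>Kst$. Condition on the columns of $\mathbf A$ indexed by $J_0$. Let $\mathbf W$ be the projection of $\mathbf C^*$ onto the matrices supported on $S_-\times T_-$ whose columns are orthogonal to all those $\tilde{\mathbf a}_k$. Each of the three restrictions removes at most $\theta^2/64$ from the squared norm, so (7) applies. Also $\|\mathbf W\|_{\rm op}\le\theta/\sqrt r$.

Now $\langle\mathbf W,\mathbf C\rangle=\sum_{k\notin J_0}\tilde{\mathbf a}_k^\top\mathbf W\tilde{\mathbf b}_k$. The entries of $\mathbf A$ and $\mathbf B$ in this sum have variances at most $1/x$ and $1/y$, respectively. Take $z=\psi_1/4$, so that $z^2/(r\theta^2xy)\le z^2/(rKst)\le1/2$. By (G3) and the inequality $(1-\xi)^{-1/2}\le e^\xi$ for $0\le\xi\le1/2$,
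$$
E\exp\Big(\frac{z\langle\mathbf W,\mathbf C\rangle}{\theta^2}\Big)\le\exp\Big(\frac{z^2K}{\theta^2xy}\Big)\le e^{z^2/(st)}\le e^{z/4}.
$$
By (7) and Markov's inequality, the probability of the ball is at most $e^{-z/4}$.

Suppose finally that $\theta^2xy\le Kst$. Put
$$
s_1=\min(s',\lfloor K/64\rfloor),\qquad t_1=\min(t',\lfloor K/64\rfloor).
$$
Choose $n_1=\lfloor s'/s_1\rfloor$ disjoint groups of $s_1$ indices $j$ with $v_j\le v_*$. Likewise choose $n_2=\lfloor t'/t_1\rfloor$ disjoint groups of $t_1$ indices $\ell$ with $w_\ell\le w_*$. These define $n_1n_2$ blocks of $\mathbf C-\mathbf C^*$.

Consider one block $\boldsymbol\Delta$. Let $\mathbf A_1$ consist of the corresponding rows of $\mathbf A$, restricted to $J_1$. Its entries have variance at least $1/\{(L+1)x\}$, and the corresponding entries of $\mathbf B$ have variance at least $1/\{(L+1)y\}$. With $\lambda=(L+1)^2xy/(2K)$, fact (G2) gives
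$$
E\big(e^{-\lambda\|\boldsymbol\Delta\|_F^2}\mid\mathbf A\big)\le\det\Big\{\mathbf I+\frac{(L+1)x}{K}\mathbf A_1\mathbf A_1^\top\Big\}^{-t_1/2}\le\prod_{j=1}^{s_1}\Big\{1+\frac{(L+1)x\,\delta_j^2}{K}\Big\}^{-t_1/2}.
$$
Here $\delta_j$ is the distance from row $j$ of $\mathbf A_1$ to the span of the earlier rows. The second inequality is Gram–Schmidt applied to the rows of $(\mathbf I,\ \sqrt{(L+1)x/K}\,\mathbf A_1)$.

Given the earlier rows, $(L+1)x\delta_j^2$ stochastically dominates $\chi_d^2$ with $d=\lceil K/2\rceil$. Since $P(\chi^2_d\le K/4)\le e^{-K/32}$, $t_1\le K/64$ and $K\ge1024$,
$$
E(1+\chi_d^2/K)^{-t_1/2}\le(5/4)^{-t_1/2}+e^{-K/32}\le e^{-t_1/10}.
$$
Hence $Ee^{-\lambda\|\boldsymbol\Delta\|_F^2}\le e^{-s_1t_1/10}$.

Put $g=\min(n_1,n_2)$ and $G=\max(n_1,n_2)$. The blocks split into $G$ cyclic diagonals. Each has $g$ blocks that share no rows or columns and are therefore independent. Hölder's inequality across the diagonals yields
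$$
E\exp\Big(-\frac\lambda G\|\mathbf C-\mathbf C^*\|_F^2\Big)\le e^{-gs_1t_1/10}.
$$
We have $n_1s_1\ge s/128$ and $n_2t_1\ge t/128$. Consequently,
$$
\frac{\lambda\theta^2}{G}\le\frac{(L+1)^2st}{2G}\le2^{13}(L+1)^2gs_1t_1,
$$
and $gs_1t_1\ge c\min(st,sK,tK)\ge c\psi_1$ by (6). For small enough $\varepsilon$, Markov's inequality bounds the probability of the ball by $e^{-gs_1t_1/20}$. ∎

### S3. The attaining priors

Let $\mathbf U\in\mathbb R^{p\times K}$ and $\mathbf V\in\mathbb R^{q\times K}$ be standard Gaussian. Let $\boldsymbol\Gamma_i$ be diagonal with Bernoulli$(\alpha_i)$ entries, all independent, and call an index *active* if its entry is 1. Denote by $\Pi^\circ$ the law of
$$
\mathbf C=\tau\,\boldsymbol\Gamma_2\mathbf U\boldsymbol\Gamma_1\mathbf V^\top\boldsymbol\Gamma_3 .
$$

This law is a weak limit of normalized priors. To see this, give the precisions the values $1/(2\tau)$ (active) and $\zeta$ (inactive), and let $\zeta\to\infty$. If some $\alpha_i=1$, it is also a weak limit of proper product priors, as follows.

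- If $\alpha_1=1$, take $\nu_1=\delta_0$. The rows are then independent, and we give them precisions $1/\tau$ or $\zeta$ with the required probabilities.
- If $\alpha_3=1$, take $\nu_3=\delta_0$, $\nu_1(du)=u^{q/2}P_1(du)$ and $\nu_2(dv)=v^{K/2}P_2(dv)$. Here $P_1$ puts mass $\alpha_1$ on $\zeta^{-2}$ and the rest on $\zeta^{-1}$, while $P_2$ puts mass $\alpha_2$ on $\zeta^2/\tau^2$ and the rest on $\zeta^3$. By (5), the precisions have density proportional to $\prod_{j,k}(1+u_k/v_j)^{-1/2}\to1$ with respect to $P_1^{\otimes K}\otimes P_2^{\otimes p}$. Thus $(\zeta\mathbf A,\mathbf B/\zeta)$ converges in law to $(\tau\boldsymbol\Gamma_2\mathbf U,\mathbf V\boldsymbol\Gamma_1)$.
- The case $\alpha_2=1$ is symmetric.

We distinguish five regimes. In each, a *good pattern* has exactly $k$ active factors, and its active predictors and responses are prescribed sets of sizes $\bar s$ and $\bar t$ that cover the support of $\mathbf C^*$.

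| Regime | Condition | Forced value | $(k,\bar s,\bar t)$ |
|---|---|---|---|
| (a) | $\psi_1=rq$ | $\alpha_3=1$ | $(r,s,q)$ |
| (b) | $\psi_1=rp$ | $\alpha_2=1$ | $(r,p,t)$ |
| (c) | $\psi_1=st$ and $K\ge64s$ | $\alpha_1=1$ | $(K,s,t)$ |
| (d) | none of the above | $\alpha_1=1$ | $(K,s,t)$ |
| (e) | normalized priors | none | $(r,s,t)$ |

In regime (e), read $\psi_0$ for $\psi$ throughout. In regime (d), either $\psi_1=\sqrt{rKst}\le st$, or $\psi_1=st$ and $K<64s$. It follows that in every regime except (c),
$$
r(\bar s+\bar t)\le\psi,\qquad rk\bar s\bar t\le64\psi^2,\qquad rk\le64\psi. \tag{8}
$$

**Lemma 6.** *Let $\mathbf U\in\mathbb R^{s\times k}$ and $\mathbf V\in\mathbb R^{t\times k}$ be independent standard Gaussian matrices. Let $\mathbf D\in\mathbb R^{s\times t}$ have rank at most $r\le k$, and let $0<\eta\le1$.*

1. *With $\omega=(k-r)st+\eta^2\{rst+(s+t)\|\mathbf D\|_*\}$,*
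$$
P(\|\mathbf U\mathbf V^\top-\mathbf D\|_F^2\le6\omega)\ge\tfrac12\eta^{r(s+t)}e^{-\|\mathbf D\|_*}.
$$
2. *If $k\ge64s$, then*
$$
P(\|\mathbf U\mathbf V^\top-\mathbf D\|_F^2\le8\eta^2kst)\ge\tfrac14\eta^{st}e^{-2\|\mathbf D\|_F^2/k}.
$$

*Proof.* Write $\mathbf D=\mathbf U_0\mathbf V_0^\top$, where both factors vanish beyond column $r$ and have squared Frobenius norm $\|\mathbf D\|_*$. Let $\mathcal K$ be the symmetric set of pairs $(\mathbf G,\mathbf H)$ with
$$
\|\mathbf G\mathbf V_0^\top\|_F^2+\|\mathbf U_0\mathbf H^\top\|_F^2+\|\mathbf G\mathbf H^\top\|_F^2\le2\omega .
$$
If the first $r$ columns of a standard Gaussian pair are multiplied by $\eta$, the left side has mean at most $\omega$. By Markov's inequality and (G1), $\mathcal K$ has measure at least $\eta^{r(s+t)}/2$. Shifting it by $(\mathbf U_0,\mathbf V_0)$ costs at most a factor $e^{-\|\mathbf D\|_*}$. On the shifted set the squared error is at most $6\omega$, which proves part 1.

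For part 2, (G4) shows that with probability at least $1/2$ the singular values of $\mathbf U$ lie in $[\sqrt k/2,2\sqrt k]$. Given such a $\mathbf U$, the matrix $\mathbf U\mathbf V^\top$ is Gaussian in $\mathbb R^{st}$ with covariance between $k\mathbf I/4$ and $4k\mathbf I$. Apply Markov's inequality and (G1) again. ∎

### S4. Proof of Theorem 3

*Upper bound.* We use the following packing result [15, Lemma 4.10]. For $1\le d\le D/4$, there are at least $\exp\{cd\ln(D/d)\}$ vectors in $\{0,1\}^D$ with $d$ ones and pairwise Hamming distance at least $d/2$.

Apply it in three ways:

- to one column, with $(D,d)=(p,s)$;
- to one row, with $(D,d)=(q,t)$;
- to an $s\times r$ or $r\times t$ submatrix, with $D=r\max(s,t)$ and $d=\lfloor D/4\rfloor$.

After scaling to norm $\theta$, each family lies in $\Theta$ and has disjoint balls $\mathcal B(\mathbf C^*)$. If $s>p/4$, the first family is not needed, since then $s\ln(ep/s)\le3s$. The same holds for the second if $t>q/4$. If $r\max(s,t)<4$, the term $r(s+t)$ is absorbed in the constant. Thus any probability measure gives mass at most $\bar ce^{-c\psi_0}$ to one of these balls.

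This settles normalized priors, and also the case $\psi_1<128r(s+t)$. Otherwise, round $s$ and $t$ down to multiples of $r$, which reduces $\psi_1$ by at most a factor 4. A block diagonal matrix with $r$ identical constant blocks is flat for the rounded dimensions. Theorem 2 bounds the mass of its ball by $3e^{-c_1\psi_1/4}$. Take the better of the two bounds.

*Lower bound.* In $\Pi^\circ$ take $(\alpha_1,\alpha_2,\alpha_3)=(r/K,s/p,t/q)$, except for the forced value. The good patterns have total probability at least
$$
e^{-r}\Big(\frac{s}{ep}\Big)^s\Big(\frac{t}{eq}\Big)^t\ge e^{-\psi_0}.
$$
Given a good pattern, apply Lemma 6 to the active submatrix of $\mathbf D=\mathbf C^*/\tau$, with $\eta=1$. Let $\delta$ be a small absolute constant.

In regime (c), take $\tau=\delta\theta/\sqrt{Kst}$. Then $\|\mathbf C-\mathbf C^*\|_F^2\le8\delta^2\theta^2$ with probability at least $\frac14e^{-2st/\delta^2}$.

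In the other regimes, take $\tau=\delta\theta\sqrt r/\psi$, so that $\|\mathbf D\|_*\le\psi/\delta$. By (8), $\|\mathbf C-\mathbf C^*\|_F^2\le6(64\delta^2+\delta)\theta^2$ with probability at least $\frac12e^{-\psi/\delta}$.

Hence $\Pi^\circ$ gives mass at least $e^{-\bar c\psi}$ to the open ball of radius $\varepsilon\theta/2$ around every admissible $\mathbf C^*$. Take a finite $\varepsilon\theta/2$-net of the admissible matrices. By weak convergence, an approximating prior from S3 gives at least half this mass to each such ball around a net point. Every $\mathcal B(\mathbf C^*)$ contains one of these balls. ∎

### S5. Proof of Theorem 4

The passage from small prior mass to small posterior mass follows the idea used in [5] and [2].

By S4, there is $\mathbf C^*\in\Theta$ with $n\|\mathbf C^*\|_F^2=c_2\psi/2$ and $\Pi(\mathcal B)\le c_3e^{-c_2\psi}$, where $\mathcal B=\mathcal B(\mathbf C^*)$. Both $\Pi$ and $\Theta$ are invariant under sign changes of rows. The average of $\|\mathbf X\mathbf C^*\|_F^2$ over these sign changes is $\sum_j\|\tilde{\mathbf x}_j\|^2\|\mathbf c_j^*\|^2$. By assumption I, we may therefore assume $\|\mathbf X\mathbf C^*\|_F^2\le c_2\psi/2$.

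Let $\mathcal L(\mathbf C)=\exp(\langle\mathbf Y,\mathbf X\mathbf C\rangle-\|\mathbf X\mathbf C\|_F^2/2)$. Since $\Pi$ is symmetric and $\cosh\ge1$, we have $\int\mathcal L\,d\Pi\ge m_0(\Pi)$ for every $\mathbf Y$. Since $E_{\mathbf 0}\mathcal L(\mathbf C)=1$, it follows that $E_{\mathbf 0}\Pi(\mathcal B\mid\mathbf Y)\le\Pi(\mathcal B)/m_0(\Pi)$. By the Cauchy–Schwarz inequality,
$$
E_{\mathbf C^*}\Pi(\mathcal B\mid\mathbf Y)=E_{\mathbf 0}\{\mathcal L(\mathbf C^*)\Pi(\mathcal B\mid\mathbf Y)\}\le\Big\{\frac{e^{\|\mathbf X\mathbf C^*\|_F^2}\,\Pi(\mathcal B)}{m_0(\Pi)}\Big\}^{1/2},
$$
which gives the claim. ∎

### S6. Proof of Theorem 5

We follow the testing method of Ghosal et al. [10]. In regime (d) the prior has exponential tails, so we compare prior masses relative to the truth, in the spirit of [6]. Regime (e) is included for contrast; optimal rates for hierarchical priors in structured models are familiar, see [8].

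Rescale so that $\|\mathbf C\|_F\le\|\mathbf X\mathbf C\|_F\le\kappa\|\mathbf C\|_F$ and $\|\mathbf C^*\|_F\le\bar M=\sqrt nM$. Put $\Lambda=\ln(npqM)$ and $R=\psi\Lambda$. In $\Pi^\circ$ take
$$
(\alpha_1,\alpha_2,\alpha_3)=(e^{-2R/r},e^{-2R/s},e^{-2R/t}),
$$
except for the forced value. Take $\tau=\sqrt{r/R}$ in regime (d) and $\tau=\bar M$ otherwise.

If $\alpha_2$ is not forced, then $p\alpha_2\le e^{-R/s}\le1/8$. For an integer $H\ge1$, more than $Hs$ predictors are then active with probability at most $(p\alpha_2)^{Hs}\le e^{-HR}$. The same holds for the other unforced groups. Also, $\mathbf C=\mathbf 0$ with probability at least $7/8$, and a good pattern has probability at least $e^{-7R}$.

*Step 1: the denominator.* Put $\beta=e^{-\|\mathbf C^*\|_*/\tau}$ in regime (d) and $\beta=1$ otherwise. Lemma 6 with $\eta=e^{-\bar c\Lambda}$, together with (8), gives
$$
\Pi^\circ(\|\mathbf C-\mathbf C^*\|_F^2\le\bar cR)\ge\beta e^{-\bar cR}.
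$$
The log-likelihood ratio against $\mathbf C^*$ is $\langle\mathbf E,\mathbf X(\mathbf C-\mathbf C^*)\rangle-\|\mathbf X(\mathbf C-\mathbf C^*)\|_F^2/2$. Its prior average over this ball is Gaussian, with mean at least $-\bar cR$ and variance at most $\bar cR$. By Jensen's inequality, with probability at least $1-e^{-R}$,
$$
\int\frac{\mathcal L(\mathbf C)}{\mathcal L(\mathbf C^*)}\,\Pi^\circ(d\mathbf C)\ge\beta e^{-\bar cR}. \tag{9}
$$

*Step 2: a sieve.* In regimes (a)–(e), let $\Theta_H$ be, respectively,
$$
\Theta(Hr,Hs,q),\quad\Theta(Hr,p,Ht),\quad\Theta(K,Hs,Ht),\quad\Theta(3r,Hs,Ht),\quad\Theta(Hr,Hs,Ht),
$$
where the arguments are simply the upper bounds in A1–A3. Let $\mathcal F$ be the $\sqrt{c_HR}$-neighborhood of $\Theta_H$. Constants $c_H$ may depend on $H$, while $\bar c$ does not.

Obtain $\mathbf W$ from an $r$-term singular value decomposition of $\mathbf C^*$ by replacing all $r$ singular values with 1. Put $z(\mathbf C)=\langle\mathbf W,\mathbf C^*-\mathbf C\rangle/\sqrt r$, so that $|z|\le\|\mathbf C-\mathbf C^*\|_F$. We claim that, for a suitable $c_H$, there is a function $f(\mathbf C)$ with
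$$
1\le\beta e^{1+\sqrt R\,z_+}f,\qquad\int f\,d\Pi^\circ\le e^{\bar cR},\qquad\int_{\mathcal F^c}f\,d\Pi^\circ\le3e^{(\bar c-H)R}. \tag{10}
$$
Outside regime (d), $f=1$ works.

In regime (d), take $\xi=1/(\bar M\sqrt R)$ and $f=\exp\{(1-\xi)\langle\mathbf W,\mathbf C\rangle/\tau\}$. The first inequality follows from
$$
\langle\mathbf W,\mathbf C\rangle/\tau=\|\mathbf C^*\|_*/\tau-\sqrt R\,z,\qquad\xi\|\mathbf C^*\|_*/\tau\le1 .
$$
Condition on the active sets, and restrict $\mathbf U,\mathbf V,\mathbf W$ to them. The restricted $\mathbf W$ has rank at most $r$ and operator norm at most 1. By (G3) and (8), the conditional mean of $f$ is at most $\xi^{-rK/2}\le e^{\bar cR}$. This proves the second inequality. It also shows that active sets larger than $Hs$ or $Ht$ contribute at most $2e^{(\bar c-H)R}$ to the third.

For the remaining active sets, with probability at least $1/2$,
$$
\|\mathbf U\|_{\rm op}^2+\|\mathbf V\|_{\rm op}^2\le c_H(s+t+K),\qquad\|\mathbf U\mathbf V^\top\|_F^2\le c_HKst .
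$$
By (G4), with probability at least $1-e^{-HR}$, the pair $(\mathbf U,\mathbf V)$ is the sum of such a pair and a pair $(\mathbf U_1,\mathbf V_1)$ with $\|\mathbf U_1\|_F^2+\|\mathbf V_1\|_F^2\le2HR$. Then (8) gives
$$
\tau^2\|\mathbf U\mathbf V^\top-\mathbf U_1\mathbf V_1^\top\|_F^2\le c_H\frac rR\{Kst+R(s+t+K)\}\le c_HR .
$$
Moreover, $\|\mathbf U_1\mathbf V_1^\top\|_*\le HR$, so $\tau\mathbf U_1\mathbf V_1^\top$ is within $\tau HR/\sqrt r=H\sqrt R$ of its best rank $r$ approximation. Thus $\tau\mathbf U\mathbf V^\top$ is within $\sqrt{c_HR}$ of a matrix of rank at most $r$.

The same is then true of $\tau\mathbf P\mathbf U\mathbf V^\top\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ project onto the orthogonal complements of the column and row spaces of the restricted $\mathbf W$. This compressed matrix is independent of $f$, and it differs from $\tau\mathbf U\mathbf V^\top$ by a matrix of rank at most $2r$. So $\{\mathbf C\notin\mathcal F\}$ is contained in an event that is independent of $f$ and has probability at most $e^{-HR}$. This proves (10).

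*Step 3: tests.* The unit Frobenius sphere of $s_0\times t_0$ matrices of rank at most $r_0$ has a $\delta$-net of size at most $(9/\delta)^{(s_0+t_0+1)r_0}$ [4, Lemma 3.1]. The set $\Theta_H-\mathbf C^*$ lies in a cone of the same type as $\Theta_H$, with its arguments at most doubled. Taking a union over supports, the unit ball of this cone has a $1/(48\kappa)$-net of size at most $e^{c_HR}$.

Let $\rho=H'\sqrt R$, with $H'$ large in terms of $H$ and $\kappa$. For each integer $j\ge1$, the shell
$$
\{\mathbf C\in\mathcal F:j\rho<\|\mathbf C-\mathbf C^*\|_F\le(j+1)\rho\}
$$
is then covered by $e^{c_HR}$ balls of radius $j\rho/(4\kappa)$ with centers in the shell. Let the test $\phi$ reject if, for some center $\mathbf D$,
$$
\langle\mathbf Y-\mathbf X\mathbf C^*,\mathbf X(\mathbf D-\mathbf C^*)\rangle>\tfrac12\|\mathbf X(\mathbf D-\mathbf C^*)\|_F^2,
$$
or if $z(\hat{\mathbf C}_{\rm ols})>2\sqrt R$, where $\hat{\mathbf C}_{\rm ols}$ is the least squares estimator. Under $\mathbf C$, the latter statistic is Gaussian with mean $z(\mathbf C)$ and variance at most 1.

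Gaussian tail bounds give
$$
E_{\mathbf C^*}\phi\le e^{-2R}+\sum_{j\ge1}e^{c_HR-j^2\rho^2/8}\le e^{-R}.
$$
For $\mathbf C$ in shell $j$, they give $E_{\mathbf C}(1-\phi)\le e^{-j^2\rho^2/32}\le e^{-\|\mathbf C-\mathbf C^*\|_F^2/128}$. If $z(\mathbf C)\ge4\sqrt R$, they give $E_{\mathbf C}(1-\phi)\le e^{-z^2/8}$. The last bound implies $e^{\sqrt R\,z_+}E_{\mathbf C}(1-\phi)\le e^{4R}$ for every $\mathbf C$.

*Step 4: conclusion.* By (10) and Step 3,
$$
\int_{\|\mathbf C-\mathbf C^*\|_F>\rho}E_{\mathbf C}(1-\phi)\,\Pi^\circ(d\mathbf C)\le\beta e^{\bar cR}\Big(\sup_{d\ge\rho}e^{\sqrt R\,d-d^2/128}+e^{-HR}\Big).
$$
The left side is the expectation under $\mathbf C^*$ of $1-\phi$ times the posterior numerator. Divide by the bound in (9), and choose first $H$ and then $H'$ large. Uniformly in $\mathbf C^*$, we obtain
$$
E_{\mathbf C^*}\Pi^\circ(\|\mathbf C-\mathbf C^*\|_F>\rho\mid\mathbf Y)\le3e^{-R}.
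$$

It remains to replace $\Pi^\circ$ by the approximating priors $\Pi_i$ of S3. If $\mathbf C_i^*\to\mathbf C^*$, the law of $\mathbf C-\mathbf C_i^*$ under $\Pi_i$ converges weakly to that of $\mathbf C-\mathbf C^*$ under $\Pi^\circ$. For fixed $\mathbf E$, the likelihood is a bounded, positive, continuous function of this difference. A continuous cutoff between the radii $\rho$ and $2\rho$, together with bounded convergence, gives
$$
\limsup_iE_{\mathbf C_i^*}\Pi_i(\|\mathbf C-\mathbf C_i^*\|_F>2\rho\mid\mathbf Y)\le3e^{-R}.
$$
The admissible $\mathbf C^*$ form a compact set. For large $i$, the bound $4e^{-R}\le1/n$ therefore holds uniformly. Finally, $m_0(\Pi_i)\to m_0(\Pi^\circ)\ge7/8$. Undoing the rescaling completes the proof. ∎
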